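# The Speed Limit for Guaranteed Pursuit by a Memoryless Robot with One Isotropic Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a target may move if a minimalist robot must be guaranteed to reach it. We consider one robot in the open plane, with a deterministic turn-then-move control law and noiseless isotropic sensors of unlimited range. With one sensor and no memory, we prove that the best possible ratio between the target and robot speeds is at least $1/5$ and strictly less than $1$, wherever the sensor is placed. For a sensor at the robot's center it is at most $1/3$. For a sensor $\rho$ maximum step-sizes from the center, in a fixed direction off the heading axis, it is $1-\Theta(\rho^{-2})$ as $\rho\to\infty$. Either a second sensor or one bit of memory raises it to $1$. Our control laws bring the robot into a sufficiently large ring around the target in linear time and keep it there, at a safe distance from the target.

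## I. Introduction

Minimalist robots trade sensing, memory and communication for simplicity, and a designer needs to know what each omission costs. Sinhmar and Kress-Gazit [1] study memoryless robots that encapsulate moving targets using $p$ isotropic sensors. For a target moving in an unknown pattern, their analysis allows target-to-robot speed ratios below $\sin(2\pi/p)/(2\pi/p)$. This vanishes for $p\le2$, and they infer from their bounds that a moving target calls for three sensors.

That ratio belongs to one control law. In this paper, we ask for the best ratio over *all* memoryless laws. The interesting case is $p=1$. Such a robot knows its present distance from the target, but neither the target's direction nor whether the last step helped. We show that it can nevertheless catch an adversarial target of comparable speed, and that no law lets it catch every slower target. We treat a single robot and a single target, so collisions between robots are outside our scope.

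**Related Work:** The closest pursuit game is that of Bopardikar, Bullo and Hespanha [2]. Their pursuer combines successive range measurements to get within one step of an evader whose speed ratio is below $1/2$. The target-following law of [3] uses the derivative of the range. The law of [4] needs no derivative, but uses a clock and a fixed reference direction. Source seeking with a sensor displaced forward [5] or sideways [6] uses periodic forcing and a filter state.

Steering by the difference of two sensors goes back to Braitenberg [7], and turning according to a comparison of successive readings is familiar from bacterial chemotaxis [8]. Lemma V.5 adapts these two ideas. Rein et al. [9] show that a spatial pattern of speeds can give a memoryless active Brownian particle a net drift. They argue that a pattern depending on one coordinate cannot do so, because all headings remain equally likely. Our laws do depend on one coordinate, the range, and work because a discrete step can skip a zone. Our upper bounds are an adversarial counterpart of their obstruction, proved with the wandering-set argument behind Poincaré's recurrence theorem.

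The guarantees in [2]–[6] all use information beyond the current reading. We know of no earlier bounds, in either direction, on the optimal ratio when that reading is all the robot has.

**Contributions:** For the deterministic, single-robot, open-plane model below, we give (i) a one-sensor memoryless law with only three actions for every ratio below $1/5$, (ii) a law that uses an off-axis sensor to attain the ratio $1-O(\rho^{-2})$, (iii) upper bounds over all one-sensor memoryless laws, namely $1/3$ for a centered sensor and $1-\Omega((1+\rho)^{-2})$ for any placement, and (iv) a proof that a second sensor or one bit of memory allows every ratio below $1$. Theorem VI.4 collects these results.

## II. Definitions

**Environment:** The environment is the plane, identified with $\mathbb C$. The unit of length is the robot's maximum step-size.

**Robot:** As in [1], a robot has center $c_T$ and heading $\gamma_T$. At time $T$ it selects a turn $\theta\in(-\pi,\pi]$ and a step-size $d\in[0,1]$, and

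$$\gamma_{T+1}=\gamma_T+\theta,\qquad c_{T+1}=c_T+de^{i\gamma_{T+1}}.\tag{1}$$

**Sensor:** A sensor with placement $a=\rho e^{i\phi}$ is located at $y_T=c_T+ae^{i\gamma_T}$. It is *centered* if $\rho=0$ and *off-axis* if $\rho\sin\phi\ne0$. For the robots of [1], $\rho=r_r/d_r^{\max}$. A target at $g_T$ emits a signal whose strength is a known, strictly decreasing function of distance. We therefore identify the reading with $s_T=|g_T-y_T|$. The distance between centers is $x_T=|g_T-c_T|$, so $|x_T-s_T|\le\rho$.

**Control Law:** A memoryless law is an arbitrary function $s\mapsto(\theta(s),d(s))$. It need not be continuous or measurable.

## III. Problem Formulation

**Target Motion Model:** A target with speed ratio $\lambda$ may follow any sequence satisfying $|g_{T+1}-g_T|\le\lambda$.

**Reaching:** A law *reaches* at ratio $\lambda$ if there is an $R$ such that, for every initial configuration and every target motion, $x_T\le R$ at some time.

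**Target Encapsulation:** A ratio $\lambda$ is *feasible* if, for every $r^{\rm safe}>0$, there are a law, a radius $r^{\rm encap}$ and a constant $K$ with the following property. For every initial configuration with $x_0\ge r^{\rm encap}$ and every target motion,

$$x_T>r^{\rm safe}\ \text{ for all }T,\qquad x_T\le r^{\rm encap}\ \text{ for all }T\ge Kx_0 .$$

Such a law reaches with $R=r^{\rm encap}$.

**Problem statement:** Find $\lambda^*(a)$, the supremum of the ratios at which some memoryless law with one sensor at $a$ reaches. Our lower bounds establish feasibility, while our upper bounds exclude even reaching. A target with $\lambda\ge1$ escapes by fleeing, so we take $\lambda<1$ throughout.

**Assumption 1.** Readings are exact and available at every distance. A law may depend on $\lambda$ and $a$, but not on the initial distance.

**Assumption 2.** Laws are deterministic. The upper bounds also cover randomized laws that must succeed for every outcome, since one can fix an outcome for each reading.

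## IV. Approach

The robot cannot aim at the target, so we let its heading rotate forever in one direction. The readings are divided into periodically repeating zones, one of which causes a comparatively fast turn. A robot moving away from the target must land in that zone, whereas a robot facing the target steps over it. Each revolution then gains more distance than it loses.

### A. Relative Kinematics

Write $q_T=(g_T-y_T)e^{-i\gamma_T}=s_Te^{-i\psi_T}$, so that $\psi_T$ is the heading measured from the sensor's line of sight. By (1),

$$q_{T+1}=e^{-i\theta}q_T-v+w_T,\qquad v=d+a(1-e^{-i\theta}),\qquad |w_T|\le\lambda,\tag{2}$$

where $w_T=(g_{T+1}-g_T)e^{-i\gamma_{T+1}}$. Conversely, every sequence satisfying (2) is produced by some target motion. We write $v(s)$ for the value of $v$ at reading $s$.

Let $u(\psi)=-\sin(\psi+\phi)$. The sensor advances along the line of sight by

$$F(\psi)=\operatorname{Re}\big(ve^{i(\psi+\theta)}\big)=d\cos(\psi+\theta)+2\rho\sin(\theta/2)\,u(\psi+\theta/2).\tag{3}$$

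In particular, $F(\psi+\pi)=-F(\psi)$ and

$$|F(\psi)-d\cos\psi|\le(1+\rho)|\theta|.\tag{4}$$

Eq. (2) gives $q_{T+1}e^{i(\psi_T+\theta)}=s_T+(w_T-v)e^{i(\psi_T+\theta)}$, and the last term has modulus below $M=2+2\rho$. Taking modulus and argument, for every $\varepsilon>0$ there is an $S_\varepsilon$ such that $s_T\ge S_\varepsilon$ implies

$$|s_{T+1}-s_T+F(\psi_T)|\le\lambda+\varepsilon,\qquad|\psi_{T+1}-\psi_T-\theta|\le\varepsilon,\tag{5}$$

with the angles lifted to $\mathbb R$. We always choose $\varepsilon<1-\lambda$, and we write $\Delta s=s_{T+1}-s_T$.

### B. Ratchets

A *table* assigns an action $(\theta,d)$ to every real $s$. A *run* of the table is any finite sequence $(s_T,\psi_T)\in\mathbb R^2$ that satisfies (5) under these actions. Every step of a run has $|\Delta s|<M$. A table is a *ratchet* if, for some $\varepsilon,A,\kappa>0$, every run satisfies

$$s_T\le s_0+A-\kappa T.\tag{6}$$

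### C. Local Control Law

**Algorithm 1.** Given a ratchet, a set distance $S$ and the reading $s$, apply the table's action at $|s-S|$.

## V. Convergence Guarantees

**Lemma V.1.** *If a ratchet exists for the ratio $\lambda$, then $\lambda$ is feasible.*

*Proof.* Use Algorithm 1 with $S>A+M+\max(S_\varepsilon,\,r^{\rm safe}+\rho)$, and put $r^{\rm encap}=S+A+M+\rho$. Then $x_0\ge r^{\rm encap}$ implies $s_0\ge S$. Let $e_T=|s_T-S|$.

While $s_T\ge S$, the sequence $(e_T,\psi_T)$ is a run. While $S_\varepsilon\le s_T<S$, the sequence $(e_T,\psi_T+\pi)$ is a run, because $F(\psi+\pi)=-F(\psi)$. Thus, on a time interval that starts at $T_0$ and is spent in one of these two ranges,

$$e_T\le e_{T_0}+A-\kappa(T-T_0).\tag{7}$$

The reading therefore first crosses $S$ by time $x_0/\kappa+1$. After each crossing, a new interval starts with $e_{T_0}\le M$. By induction on $T$, we have $e_T\le A+M$, and hence $s_T\ge S_\varepsilon$, from the first crossing onward. Both requirements follow from $|x_T-s_T|\le\rho$. ∎

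Consider a table of period $L$ whose turns lie in $[2\varepsilon,1]$. In each step of a run, $\psi$ increases by at least $\varepsilon$ and at most $3/2$. Call $\lfloor s_T/L\rfloor$ the *cell index*.

Fix a *window* $[\psi^*-\delta,\psi^*+\delta)$ modulo $2\pi$, with $\delta\le1$. A step is *aligned* if it starts in the window. A *revolution* runs from the time $\psi$ passes a level $\psi^*-\delta+2\pi j$ to the time it passes the next such level. Its aligned steps come first, and its total rotation is below $3\pi$. Consequently, for $\alpha\ge2\varepsilon$, a revolution contains at most

$$N=\lceil6\pi/\alpha\rceil\tag{8}$$

steps with turn $\alpha$.

**Lemma V.2.** *Suppose that in every run each complete revolution, except possibly the first, lowers the cell index. Then the table is a ratchet.*

*Proof.* Each revolution, and each of the two incomplete pieces at the ends of a run, lasts at most $P=2\pi/\varepsilon+1$ steps. If $[0,T]$ contains $n$ complete revolutions, then $T\le(n+2)P$ and $s_T\le s_0+3PM-(n-2)L$. This gives (6) with $\kappa=L/P$. ∎

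**Lemma V.3.** *For one sensor at any placement, every $\lambda<1/5$ is feasible without memory.*

*Proof.* Let $\nu=(1/5-\lambda)/2$, $n_1=\lceil2/(5\nu)\rceil$ and $\psi^*=0$. Choose $\delta\in(0,1]$ and then $\alpha>0$ such that

$$1-\cos\delta\le\nu/3,\qquad(1+\rho)\alpha\le\nu/3,\qquad2\alpha(n_1+1)\le\delta.$$

With $L=8/5$ and $N$ from (8), choose $\varepsilon\le\alpha/2$ such that $\nu\delta/(3\varepsilon)\ge(N+1)L$. Use the following table.

| Zone | $s \bmod L$ | $\theta$ | $d$ |
|---|---|---|---|
| leap | $[0,\,2/5)$ | $2\varepsilon$ | $1$ |
| creep | $[2/5,\,6/5)$ | $2\varepsilon$ | $1/5$ |
| turn | $[6/5,\,8/5)$ | $\alpha$ | $1/5$ |

**Case I: Arbitrary steps.** By (4) and (5), $|\Delta s+d\cos\psi_T|\le\lambda+2\nu/3<1/5$. A leap step therefore has $\Delta s<6/5$, and any other step has $\Delta s<2/5$. So the index can rise only in a turn step, and then only by one. It rises at most $N$ times per revolution.

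**Case II: Aligned steps.** Here $|\Delta s+d|\le\lambda+\nu=1/5-\nu$, so $s$ falls by at least $\nu$. In the coordinates of the current cell, a creep step ends in $(0,6/5)$. A leap step ends in $(-6/5,-2/5)$, within the creep zone of the cell below. Neither ends in a turn zone.

Turn steps can therefore occur only at the beginning of the aligned part of a revolution, and there are at most $n_1$ of them. A revolution starts with $\psi<-\delta+2\alpha$, so $\psi<0$ after these steps. Each later aligned step rotates by at most $3\varepsilon$, so there are at least $\delta/(3\varepsilon)$ of them. They lower $s$ by at least $(N+1)L$, and the index by at least $N+1$.

Every revolution thus lowers the index, and Lemmas V.2 and V.1 apply. ∎

Lemma V.3 skips the turn zone with a leap five times as long as the slowest step, which is why it needs $\lambda<1/5$. An offset sensor offers a cheaper way to skip a zone, since a turn of order $1/\rho$ moves it by several step-sizes.

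**Lemma V.4.** *Consider one sensor at $\rho e^{i\phi}$ with $\rho>0$, and an angle $\psi^*\in[-1,1]$. If*

1. *$b=|\sin(\phi+\psi^*)|>0$, and*
2. *$\delta=8000/(b^3\rho)$ satisfies $\delta\le b/8$,*

*then every $\lambda<\cos(|\psi^*|+\delta)$ is feasible without memory.*

*Proof.* Reflecting the plane reverses the signs of $\phi$, $\psi^*$ and all turns, so we may assume $u(\psi^*)=b$. Set

$$\alpha=\frac b4,\quad m_1=\frac4b,\quad\ell=m_1+1,\quad m_2=\frac{4(\ell+3)}b,\quad L=M+\ell+4 .$$

Define $\theta_1,\theta_2\in(0,\pi)$ by $2\rho\sin(\theta_j/2)=m_j$. Since $m_2\le32/b^2$, we have $\theta_2\le16\pi/(b^2\rho)$. Also, (8) gives $N+2\le79/b$. Hence

$$2(N+2)\theta_2\le\delta,\qquad\theta_1<\theta_2\le b/8<\alpha.\tag{9}$$

Let $\nu=(\cos(|\psi^*|+\delta)-\lambda)/2$. Choose $\varepsilon$ such that

$$2\varepsilon\le\theta_1,\qquad(3+2\rho)\varepsilon\le\nu,\qquad3\varepsilon(L/\nu+1)\le\theta_2,$$

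and use the following table.

| Zone | $s\bmod L$ | $\theta$ | $d$ |
|---|---|---|---|
| jump | $[0,\,2)$ | $\theta_2$ | $0$ |
| cruise | $[2,\,L-\ell-2)$ | $2\varepsilon$ | $1$ |
| wall | $[L-\ell-2,\,L-\ell)$ | $\theta_1$ | $0$ |
| core | $[L-\ell,\,L)$ | $\alpha$ | $0$ |

A wall, the adjacent core and the jump zone just above it form a *gate* of length $\ell+4$. Gates are separated by cruise zones of length $M$, so no step goes from one gate to another.

By (4) and (5), a cruise step satisfies $|\Delta s+\cos\psi_T|\le\lambda+\nu<1$. It thus has $|\Delta s|<2$, and $\Delta s\le-\nu$ if it is aligned. By (3) and (5), a step from a gate satisfies

$$|\Delta s+m\,u(\psi_T+\theta/2)|<1,\tag{10}$$

where $m=m_1$ in the wall, $m=m_2$ in the jump zone, and $m=2\rho\sin(\alpha/2)\ge m_2$ in the core.

**(a) The index rises at most $N$ times per revolution.** Jump, cruise and wall steps have $\Delta s<M$, $\Delta s<2$ and $\Delta s<m_1+1=\ell$, respectively. None of them reaches the next cell up. A core step raises the index by at most one, and (8) bounds the number of core steps.

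**(b) Core steps stay away from the window.** A cruise step is too short to end in a core, so a step ending in a core starts in the same gate. If it starts in the wall, then $\Delta s>0$. If it starts in the core or the jump zone, then $\Delta s>-(\ell+2)$. In both cases (10) gives $u(\psi_T+\theta/2)<b/4$. Since $u$ is 1-Lipschitz,

$$u(\psi_{T+1})<b/4+\alpha/2+\varepsilon\le b/2 .$$

Thus, whenever the run is in a core at a positive time, its heading is more than $b/2$ from $\psi^*$ modulo $2\pi$. A core step rotates by at most $3b/8$, and $\delta\le b/8$. Such a step neither starts in, enters, nor passes over the window.

**(c) The aligned steps lower the index at least $N+1$ times.** Consider a revolution other than the first. By (b), it starts less than $2\theta_2$ into the window, and none of its aligned steps is a core step.

An aligned wall or jump step has $u(\psi_T+\theta/2)\ge3b/4$. By (10), such a wall step has $\Delta s<-2$, so it ends in the cruise zone below. Such a jump step has $\Delta s<1-3(\ell+3)<-(\ell+4)$, so it clears the gate and ends in the cruise zone of the next lower cell. An aligned cruise step ends in the cruise or jump zone of its own cell.

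After at most one wall step, the aligned part therefore alternates between stretches of cruise steps and single jump steps. The wall step rotates by at most $2\theta_2$. A cruise stretch has at most $L/\nu+1$ steps, so it rotates by at most $\theta_2$. A jump step rotates by at most $2\theta_2$. By (9),

$$4\theta_2+3(N+1)\theta_2<2\delta,$$

so at least $N+1$ jump steps occur before the heading leaves the window.

By (a) and (c), Lemmas V.2 and V.1 apply. ∎

**Lemma V.5.** *Every $\lambda<1$ is feasible for a robot that has either*

1. *two sensors at distinct placements and no memory, or*
2. *one sensor and one bit of memory.*

*Proof.* The proof of Lemma V.1 uses the control law only through (7), so it suffices to establish that inequality.

**Case I: Two sensors.** Let $s,\tilde s$ be the readings at placements $a,\tilde a$, and let $f(\psi)=\operatorname{Re}((\tilde a-a)e^{i\psi})$. Then $s-\tilde s-f(\psi)\to0$ uniformly in $\psi$ as $s\to\infty$. Choose $\psi^\circ$ with $\cos\psi^\circ>\lambda$ and $f'(\psi^\circ)\ne0$. On the circle, $f-f(\psi^\circ)$ has exactly one other zero, $\psi^\times$.

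For $s\ge S$, take $d=1$. Take $\theta=-\alpha$ if $f'(\psi^\circ)(s-\tilde s-f(\psi^\circ))\ge0$, and $\theta=\alpha$ otherwise. Choose $\alpha$ small, then $\varepsilon\le\alpha/4$, and then $S$ large.

Each step changes $\psi$ by between $3\alpha/4$ and $5\alpha/4$ in absolute value. If $\psi$ is more than $\alpha/4$ from both zeros, it moves along its arc toward $\psi^\circ$. A step starting within $\alpha/4$ of $\psi^\times$ ends at least $\alpha/2$ from $\psi^\times$. So after a bounded number of steps, $\psi$ is within $3\alpha/2$ of $\psi^\circ$ and stays there. From then on,

$$\Delta s\le\lambda-\cos\psi^\circ+(\rho+3)\alpha<0 .$$

For $s<S$, use $\psi^\circ+\pi$ in place of $\psi^\circ$. This gives (7) on both sides of $S$.

**Case II: One bit.** Use Algorithm 1 with a table that also depends on the bit. Take $L=9$ and $d=1$. The bit records whether the previous table argument was in $[6,9)$ modulo $9$. The turn is $\alpha$ if the bit is set and the current argument is in $[0,3)$ modulo $9$. Otherwise it is $2\varepsilon<\alpha$.

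Take $\psi^*=0$ and $\delta\in(0,1]$ with $\cos\delta>\lambda$. Choose $\alpha\le\delta/4$ so small that every step has $|\Delta s|<3$ and every aligned step has $\Delta s\le-\nu$, for some $\nu>0$ independent of $\varepsilon$.

Apart from the first step of a run, the turn is $\alpha$ exactly when the index has just risen. The index therefore rises at most $N+1$ times per revolution, and only the first aligned step of a revolution can have turn $\alpha$. There are then at least $\delta/(3\varepsilon)$ aligned steps. For small $\varepsilon$ they lower the index by at least $N+2$. The proof of Lemma V.2 gives (6) for either initial value of the bit, and hence (7). ∎

## VI. Limits on the Speed Ratio

We now take the target's side. The target spends part of its speed making the sensor's displacement look the same at every step. The robot's turns then only rearrange relative positions, without concentrating them. The remaining speed pushes those positions outward.

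**Lemma VI.1.** *Consider a one-sensor memoryless law, a point $v_0\in\mathbb C$, and numbers $\sigma\ge0$ and $h>0$. If*

1. *every sufficiently distant closed interval of length $h$ contains a reading $t$ with $|v(t)-v_0|\le\sigma$, and*
2. *$\sigma+2h<\lambda$,*

*then the law does not reach at ratio $\lambda$.*

*Proof.* Let $\eta=\lambda-\sigma-2h$. For each integer $k\ge0$ choose $t_k\in[kh,(k+1)h]$, with $|v(t_k)-v_0|\le\sigma$ for all large $k$. For $z\in\mathbb C$ put $t(z)=t_{\lfloor|z|/h\rfloor}$. Define

$$G(z)=\Phi\big(e^{-i\theta(t(z))}z-v_0\big),\qquad\Phi(z)=z+\eta\frac z{|z|},\qquad\Phi(0)=\eta .$$

The map $G$ rotates each of countably many annuli, translates the plane, and applies $\Phi$. Each of these operations is injective and sends Borel sets to Borel sets of no smaller area. The image of $G$ misses the disk $D=\{|z|<\eta\}$. By injectivity, the sets $G^n(D)$, $n\ge0$, are pairwise disjoint.

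Fix a large $R$ and let $D_n=\{z\in D:|G^n(z)|\le R\}$. Then

$$\sum_n\operatorname{area}(D_n)\le\sum_n\operatorname{area}\big(G^n(D_n)\big)\le\pi R^2 .$$

Some tail of the first sum is smaller than the area of $D$, so some point of $D$ lies in only finitely many $D_n$. A tail of its orbit is a sequence $z_{T+1}=G(z_T)$ with $|z_T|>R$ for all $T\ge0$.

Put $q_T=t(z_T)z_T/|z_T|$. At this relative position the reading is $t(z_T)$, and $|q_T-z_T|\le h$. With $\theta$ and $v$ evaluated at that reading,

$$\begin{aligned}|q_{T+1}-e^{-i\theta}q_T+v|&\le|q_{T+1}-z_{T+1}|+|z_{T+1}-e^{-i\theta}z_T+v_0|+|z_T-q_T|+|v-v_0|\\&\le h+\eta+h+\sigma=\lambda .\end{aligned}$$

Thus $(q_T)$ satisfies (2) and comes from an admissible target motion. Along it, $x_T>R-h-\rho$ forever. Since $R$ can be arbitrarily large, the law does not reach. ∎

**Lemma VI.2.** *With one centered sensor, no memoryless law reaches at a ratio $\lambda>1/3$. A law with constant step-size does not reach at any $\lambda>0$.*

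*Proof.* Here $v(s)=d(s)$. Suppose a law reaches with radius $R$. If $d(s)\le\lambda$ for some $s>R$, a target starting at distance $s$ can copy the robot's displacement forever and remain at that distance. Hence $d(s)\in(\lambda,1]$ for all $s>R$.

Take $v_0=(1+\lambda)/2$ and $\sigma=(1-\lambda)/2$. If $\lambda>1/3$, then $\sigma<\lambda$, and Lemma VI.1 with small $h$ gives a contradiction. For a constant step-size, take $v_0=d$ and $\sigma=0$. ∎

With an offset sensor, large turns make $v$ vary too much for this argument. We show that a successful law cannot use large turns throughout any short interval of readings, because the target would use that interval as a barrier.

**Lemma VI.3.** *With one sensor at distance $\rho$ from the center, no memoryless law reaches at the ratio $\lambda=\cos\delta$, where $\delta=1/(24\rho+3)$.*

*Proof.* Suppose a law reaches with radius $R$, and let $h=4\rho\delta+2(1-\lambda)$.

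**(a) Every sufficiently distant closed interval of length $h$ contains a reading with $|\theta|<4\delta$.** Suppose an interval with a large midpoint $t_0$ contains none. Choose a real $X>0$ with $|X-a|=t_0$. As $t_0$ is large, $X>R+1$ and $\arcsin(1/X)\le\delta$.

Start with $x_0\ge X$, and let the target always move by $\lambda$ in the direction of $g_T-c_T$. Put $\omega_T=\gamma_T-\arg(g_T-c_T)$. In the frame where $g_T-c_T$ is positive real,

$$s_T=|x_T-ae^{i\omega_T}|,\qquad g_{T+1}-c_{T+1}=x_T+\lambda-de^{i(\omega_T+\theta)} .$$

In particular,

$$x_{T+1}\ge x_T+\lambda-d\cos(\omega_T+\theta).\tag{11}$$

Consider a step with $x_T\ge X>x_{T+1}$. By (11), $x_{T+1}\ge X-(1-\lambda)$, and $\omega_T+\theta$ is within $\delta$ of $0$ modulo $2\pi$. The line of sight turns by at most $\arcsin(1/X)\le\delta$, so $\omega_{T+1}$ is within $2\delta$ of $0$. Therefore

$$|s_{T+1}-t_0|\le(1-\lambda)+2\rho\delta=h/2 .$$

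The next turn thus has $4\delta\le|\theta|\le\pi$, which leaves the heading at least $2\delta$ from the line of sight. By (11),

$$x_{T+2}\ge x_{T+1}+\lambda-\cos2\delta=x_{T+1}+(1-\lambda)(1+2\lambda)\ge X .$$

Every crossing below $X$ is undone in the following step. Hence $x_T\ge X-1>R$ for all $T$, a contradiction.

**(b) The target escapes through the small-turn readings.** At a reading supplied by (a),

$$|v-\tfrac12|\le|d-\tfrac12|+\rho|\theta|\le\sigma:=\tfrac12+4\rho\delta .$$

Using $12\rho\delta=(1-3\delta)/2$, $1-\lambda\le\delta^2/2$ and $\delta\le1/3$, we obtain

$$\lambda-\sigma-2h=\tfrac12-12\rho\delta-5(1-\lambda)\ge\tfrac32\delta-\tfrac52\delta^2>0 .$$

Lemma VI.1 with $v_0=1/2$ now contradicts reaching. ∎

**Theorem VI.4.** *Under Assumptions 1 and 2, the optimal ratio for a memoryless robot in the open plane with one sensor at $a=\rho e^{i\phi}$ satisfies the following.*

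1. *For every placement,*
$$\frac15\le\lambda^*(a)\le\cos\frac1{24\rho+3}<1 .$$
2. *For a centered sensor, $\lambda^*(0)\le1/3$.*
3. *For each fixed $\phi$ with $\sin\phi\ne0$, we have $1-\lambda^*(a)=\Theta(\rho^{-2})$ as $\rho\to\infty$.*
4. *Uniformly in $\phi$, we have $1-\lambda^*(a)=O(\rho^{-1/2})$ as $\rho\to\infty$.*

*With a second sensor at a different placement, or with one bit of memory, the optimal ratio is $1$.*

*Proof.* Parts 1 and 2 follow from Lemmas V.3, VI.2 and VI.3.

For part 3, Lemma V.4 with $\psi^*=0$ gives $\lambda^*(a)\ge\cos\big(8000/(\rho|\sin\phi|^3)\big)$ for large $\rho$. This matches the order of the upper bound in part 1.

For part 4, take $\rho$ so large that $\tau=32\rho^{-1/4}\le\pi/4$. For one choice of $\psi^*=\pm\tau$,

$$b=|\sin\phi|\cos\tau+|\cos\phi|\sin\tau\ge\sin\tau\ge16\rho^{-1/4} .$$

Then $b^4\rho\ge64000$, so Lemma V.4 applies, with $\delta\le2\rho^{-1/4}$. It gives $\lambda^*(a)\ge\cos(34\rho^{-1/4})$.

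The last statement is Lemma V.5. ∎

## VII. Conclusion

In the model considered here, a robot with one sensor and no memory can track targets moving at a constant fraction of its speed, but it cannot track every slower target. Moving the sensor away from the center narrows the gap, and no placement beats a sideways one by more than a constant factor in $1-\lambda^*$. The ratio in [1] for an unknown motion pattern is $1-\Theta(p^{-2})$. For the robot–target interaction, one sensor on the side of the robot therefore gives the same order of guarantee as that bound with $p\approx r_r/d_r^{\max}$ sensors.

We have not optimized the constants, and the rings and time constants produced by the proofs are large. The exact value of $\lambda^*(0)\in[1/5,1/3]$ remains open, as does the order of $1-\lambda^*$ for a sensor on the heading axis. Our upper bounds do not cover randomized laws that succeed only with probability one, bounded environments, or robots that sense one another. Combining the ratchets with collision avoidance in a swarm is also left open.

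## References

[1] H. Sinhmar and H. Kress-Gazit, "Guaranteed encapsulation of targets with unknown motion by a minimalist robotic swarm," arXiv:2301.05415, 2023.

[2] S. D. Bopardikar, F. Bullo, and J. P. Hespanha, "A pursuit game with range-only measurements," in *Proc. IEEE Conference on Decision and Control*, 2008.

[3] A. S. Matveev, H. Teimoori, and A. V. Savkin, "Range-only measurements based target following for wheeled mobile robots," *Automatica*, vol. 47, 2011.

[4] A. S. Matveev, M. C. Hoy, and A. V. Savkin, "Proofs of the technical results justifying an algorithm of extremum seeking navigation in dynamic environmental fields," arXiv:1502.02224, 2015.

[5] J. Cochran and M. Krstic, "Nonholonomic source seeking with tuning of angular velocity," *IEEE Transactions on Automatic Control*, vol. 54, 2009.

[6] B. Wang, "Nonholonomic source seeking by torque tuning: Local and semi-global feedbacks," arXiv:2607.02458, 2026.

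[7] V. Braitenberg, *Vehicles: Experiments in Synthetic Psychology*. MIT Press, 1984.

[8] H. C. Berg and D. A. Brown, "Chemotaxis in *Escherichia coli* analysed by three-dimensional tracking," *Nature*, vol. 239, 1972.

[9] C. Rein, M. Kolář, K. Kroy, and V. Holubec, "Force-free and autonomous active Brownian ratchets," arXiv:2303.16672, 2023.
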